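\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\us}{\underline{s}}
\newcommand{\os}{\overline{s}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\bud}{\mathrm{bud}}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\title{\LARGE\bf The Price of Occasional Observation\\ in Piecewise-deterministic Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A planner who controls a mode-switching piecewise-deterministic Markov process, but sees its mode only occasionally, generally does worse than one who is told of every switch. We determine the leading term of this loss. Our setting is a finite horizon problem on $\R^d$ with bounded $C^{1,1}$ data, mode-independent dynamics, exact observations, and switching rates that may depend on the state. We find the exact coefficient of $1/L$ for $L$ periodic observations, of $1/L$ for a budget of $L$ on-demand observations, and of $\sqrt C$ for observations bought at a small price $C$. The expansions hold at every starting point, with no differentiability assumption on the value function and no uniqueness assumption on optimal controls. All three coefficients are obtained from the fully observed problem through one explicit function, without using the belief space. For priced observations, this function also tells the planner when to look. It shows that a planner who would stand still under full information may have to oscillate between observations. We also give a reduced dynamic program for state-dependent rates, whose dimension does not grow with the number of modes. Its policies are within $O(C^{2/3})$ of optimal, uniformly in that number when the total switching rates are bounded in $C^{1,1}$.
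\end{abstract}

\section{Introduction}

Many controlled systems move predictably between sudden changes of regime: a rover is damaged, a patrol changes its route, or a machine starts to wear out. Piecewise-deterministic Markov processes (PDMPs) \cite{davis} describe such systems by a continuous state and a finite set of randomly switching \emph{modes}. In the classical theory the planner learns of each switch at once. In practice, finding out the mode often takes a deliberate and costly action, such as running a diagnostic.

Gee and Vladimirsky \cite{GV} introduced \emph{occasionally observed} PDMPs (OOPDMPs) to model this. They derived governing equations for scheduled observations, for a limited number of on-demand observations, and for observations bought at a price. Their equations avoid the simplex of beliefs about the mode, provided that the switching rates do not depend on the state. They left open the state-dependent case, which includes a rover that is damaged faster on rough ground. There the belief depends on the whole path since the last observation.

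The model raises three basic questions. How much is lost by not seeing the switches? When should the planner look? How should it move between looks? We answer them to leading order when observations are frequent or cheap, and we allow state-dependent rates. We work over a finite horizon, with smooth data, exact observations, and no state constraints.

The answers are expressed through a quantity $\kappa$ computed from the fully observed value function. It is the switching rate times the rate at which the current control value wastes cost after an unnoticed switch, summed over possible switches. With price $C$, one might expect a loss of $\sqrt{2C\kappa}$ per unit time, as in classical inspection theory. This is right along ordinary optimal controls, but in general the planner can do better. When several control values are optimal, it should use the riskier ones just after an observation and the safer ones just before the next. If it uses them in proportions $\nu$, the loss per unit time is
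\[
\Big(2C\iint\min\{\kappa(a),\kappa(a')\}\,\nu(da)\,\nu(da')\Big)^{1/2}.
\]
Theorem \ref{thm:main} shows that minimizing this loss over the fully observed optimal controls gives the exact leading term. It also gives the corresponding laws for periodic and budgeted observations. Theorem \ref{thm:reduced} is a computational counterpart for priced observations. It shows that the approach of \cite{GV}, with a correction to the running cost and a cap on the time between observations, handles state-dependent rates with an error $O(C^{2/3})$.

Section \ref{sec:back} reviews fully observed PDMPs and earlier work. Section \ref{sec:models} defines the observation schemes and states the expansions, which are proved in Section \ref{sec:proof}. Section \ref{sec:reduced} presents the reduced method, and Section \ref{sec:examples} treats isotropic path planning and a solvable example. Section \ref{sec:concl} discusses limitations.

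\section{Background}\label{sec:back}

\subsection{Fully Observed Problems}

The state $y(s)\in\R^d$ and the mode $\mu(s)\in\{1,\dots,M\}$ start from $(x,i)$ at a time $t\in[0,T)$. The state obeys $y'=f(y,a)$ with control values $a\in A$. The mode switches from $i$ to $j\ne i$ at the rate $\lambda_{ij}(y(s))\ge0$. We put $\lambda_i=\sum_{j\ne i}\lambda_{ij}$ and write $\Lambda$ for the rate matrix, whose diagonal entries are $-\lambda_i$. The planner minimizes
\[
J=\E\Big[\int_t^TK_{\mu(s)}(y(s),a(s))\,ds+\psi_{\mu(T)}(y(T))\Big].
\]
Let $\|g\|=\sup|g|+\sup|\nabla g|+\operatorname{Lip}(\nabla g)$.

\begin{assumption}\label{a:data}
The set $A$ is a compact metric space, $f$ and $K_i$ are continuous on $\R^d\times A$, and for some $B$ and all $i,a$,
\[
\|f(\cdot,a)\|,\quad\|K_i(\cdot,a)\|,\quad\|\psi_i\|,\quad\sum_{j\ne i}\|\lambda_{ij}\|\quad\le\;B.
\]
\end{assumption}

Below, $c$ denotes constants that depend only on $B$, $T$, and $d$. In particular, they do not depend on $M$. In the proofs, $O(\cdot)$ and $o(\cdot)$ may depend on everything that is held fixed.

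Let $u_i(x,t)$ be the infimum of $J$ when $a(s)$ may be any measurable function of $s$ and the mode history up to $s$. A \emph{relaxed control} is a measurable family $\nu=(\nu_s)$ of probability measures on $A$. We write $f(y,\nu_s)=\int f(y,a)\,\nu_s(da)$, and similarly for other functions. Relaxed controls are compact under weak convergence of the measures $ds\,\nu_s(da)$. Ordinary controls are dense among them, and trajectories depend continuously on the control and the starting point \cite{warga}.

For a control $\nu$ with trajectory $y$, let $S(s)=\exp(-\int_t^s\lambda_i(y))$ be the probability of no switch before $s$, and put
\[
\J_i(x,t,\nu)=\int_t^TS\Big[K_i(y,\nu_s)+\sum_{j\ne i}\lambda_{ij}(y)\,u_j(y,s)\Big]ds+S(T)\,\psi_i(y(T)).
\]
The dynamic programming principle at the first switch \cite{davis,vermes} states that
\begin{equation}\label{eq:dpp}
u_i(x,t)=\min_\nu\J_i(x,t,\nu),
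\end{equation}
and that the infimum over ordinary controls is the same. We denote the set of minimizers by $\Opt_i(x,t)$.

The functions $u_i$ are usually not differentiable. Call a function $g$ on $\R^d\times[0,T]$ \emph{$c$-regular} if it is $c$-Lipschitz and $g(z)-c|z|^2$ is concave. At an interior point $z$, its superdifferential $D^+g(z)$ is the set of $p$ such that
\begin{equation}\label{eq:super}
g(z+e)\le g(z)+p\cdot e+c|e|^2\quad\text{for all admissible }e.
\end{equation}
We use three standard facts \cite[Chapter 3]{CS}. The last two follow directly from \eqref{eq:super}.
\begin{itemize}
\item[(S1)] $D^+g(z)$ is a nonempty compact convex subset of the ball of radius $c$. The one-sided derivative of $g$ in a direction $e$ is $\min_{p\in D^+g(z)}p\cdot e$.
\item[(S2)] If $c$-regular functions $g_n$ converge uniformly to $g$, $z_n\to z$, and $p_n\in D^+g_n(z_n)$, then the distance from $p_n$ to $D^+g(z)$ tends to zero.
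\item[(S3)] Along a Lipschitz curve $z(s)$ in the interior, for a.e.\ $s$ we have $\frac{d}{ds}g(z(s))=p\cdot z'(s)$ for every $p\in D^+g(z(s))$.
\end{itemize}

\subsection{Costly and Infrequent Observations}

Square-root rules for inspection are classical. Keller \cite{keller} obtained one by optimizing a smooth density of checking times for a failing system with no controlled motion. Control with costly observations was studied by Anderson and Friedman \cite{AF}, and for Markov chains in \cite{HKZ,RT}. Reisinger and Tam \cite{RT} obtain low-dimensional quasi-variational inequalities by holding the action constant between observations, or restricting it to a finitely parametrized family. They note that general controls between observations bring back the curse of dimensionality.

The closest asymptotic result we know is due to Zhong and Ouyang \cite{ZO}. They consider a finite-state jump process whose action is updated every $h$ units of time and frozen in between. They show that the loss is $h\chi+o(h)$, where $\chi$ solves an auxiliary Bellman equation over the actions that are optimal under continuous feedback. Our function $\kappa$ and equation \eqref{eq:Z} are analogues of their local cost and auxiliary equation. They allow action-dependent rates and risk sensitivity, which we do not. Our problem has three features that theirs does not: the planner can choose when to look, it can vary the control between looks, and it steers a continuous state on which the value function has kinks.

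\section{OOPDMP Models and Their Expansions}\label{sec:models}

\subsection{Three Observation Schemes}

We use the information structure of \cite{GV}.

\begin{assumption}\label{a:info}
The planner knows the initial mode and always knows the continuous state. Further information about the mode comes only from exact observations. Accumulated costs are not observed.
\end{assumption}

A \emph{policy} is a finite decision tree. At the start, or after an observation at a time $\sigma<T$, it specifies the next observation time $\sigma'\in(\sigma,T]$ and a measurable control on the \emph{cycle} $[\sigma,\sigma']$. If $\sigma'<T$, the node has one child for each mode. Let $N$ be the number of cycles used. Thus we count a final observation at $T$, a convention that does not affect the leading terms. The three value functions are
\begin{align*}
v_i^{\per,L}(x,t)&=\inf\{J:\ \text{all cycles have length }(T-t)/L\},\\
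v_i^{\bud,L}(x,t)&=\inf\{J:\ N\le L\text{ on every branch}\},\\
v_i^{C}(x,t)&=\inf\{J+C\,\E N\}.
\end{align*}
For $P\ge1\ge C$, let $v_i^{C,P}$ be the last infimum restricted to policies with $CN\le P$ on every branch.

\begin{prop}\label{p:reg}
The functions $u_i$, $v_i^{\per,L}$, and $v_i^{\bud,L}$, extended continuously to $t=T$, are $c$-regular. The functions $v_i^{C,P}$ are $c(1+P)$-regular.
\end{prop}
The proof is in Appendix \ref{app:reg}.

\subsection{The Cost of an Unnoticed Switch}

Put $\bar f(x,a)=(f(x,a),1)$. For $0<s<T$, define
\begin{align}
\ell_j(x,s,a)&=K_j(x,a)+\sum_k\Lambda_{jk}(x)\,u_k(x,s)+\min_{p\in D^+u_j(x,s)}p\cdot\bar f(x,a),\nonumber\\
\kappa_i(x,s,a)&=\sum_{j\ne i}\lambda_{ij}(x)\,\ell_j(x,s,a),\label{eq:kappa}
\end{align}
and set both to zero for $s\in\{0,T\}$. The function $\ell_j$ is the rate at which the control value $a$ wastes cost in mode $j$. Using a constant control for a short time in \eqref{eq:dpp} shows that $\ell_j\ge0$. By (S1) and (S2), $\ell_j$ and $\kappa_i$ are bounded by $c$ and are lower semicontinuous.

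For an ordinary control $a$, differentiating $S\,u_i(y,s)$ by (S3) gives
\begin{equation}\label{eq:gap}
\J_i(x,t,a)-u_i(x,t)=\int_t^TS\,\ell_i(y,s,a)\,ds.
\end{equation}
Within a cycle the belief solves $b'=b\Lambda(y)$, so $\frac{d}{ds}\sum_jb_ju_j(y,s)=\sum_jb_j(\ell_j-K_j)$. Summing over cycles, we find that the \emph{regret} of a policy is
\begin{equation}\label{eq:regret}
\Reg:=J+C\,\E N-u_i(x,t)=\E\Big[\int_t^T\ell_{\mu(s)}(y,s,a)\,ds+CN\Big].
\end{equation}
Here and below, $C=0$ for the periodic and budgeted schemes.

\begin{prop}\label{p:apriori}
For $L\ge1$, $0<C\le1/4$, and $P\ge1$,
\[
0\le v_i^{\bud,L}-u_i\le v_i^{\per,L}-u_i\le c\,\frac{T-t}{L},\qquad
0\le v_i^C-u_i\le v_i^{C,P}-u_i\le c\sqrt C.
\]
\end{prop}
\begin{proof}
Suppose a cycle of length $H$ starts in mode $m$. Use an ordinary control with $\J_m-u_m\le H^2$. By \eqref{eq:gap} and $S\ge e^{-BT}$, we have $\int\ell_m\le cH^2$. The other modes have total probability at most $BH$ during the cycle. So the cycle contributes at most $cH^2$ to the integral in \eqref{eq:regret}, which proves the periodic bound. For the priced bound take $L=\lceil C^{-1/2}\rceil$.
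\end{proof}

\subsection{The Leading Terms}

For a probability measure $\nu$ on $A$, define
\begin{equation}\label{eq:Psi}
\Psi_i(x,s,\nu)=\Big(2\iint\min\{\kappa_i(x,s,a),\kappa_i(x,s,a')\}\,\nu(da)\,\nu(da')\Big)^{1/2}.
\end{equation}
Along a relaxed control starting from $(x,t,i)$ we abbreviate
\[
\Psi(s)=\Psi_i(y(s),s,\nu_s),\qquad\langle g\rangle(s)=\sum_{j\ne i}\lambda_{ij}(y(s))\,g_j(y(s),s).
\]
The \emph{initial plan} of a policy consists of the control and the times $t=\sigma_0<\sigma_1<\dots<\sigma_{k^*}=T$ that it uses if every observation returns $i$.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{a:data} and \ref{a:info} hold. For every mode $i$ and every $(x,t)\in\R^d\times[0,T)$,
\begin{align*}
v_i^{\per,L}(x,t)&=u_i(x,t)+\frac{T-t}{L}\,Z_i(x,t)+o(1/L)&&\text{as }L\to\infty,\\
v_i^{\bud,L}(x,t)&=u_i(x,t)+\frac1L\,W_i(x,t)+o(1/L)&&\text{as }L\to\infty,\\
v_i^{C}(x,t)&=u_i(x,t)+\sqrt C\,w_i(x,t)+o(\sqrt C)&&\text{as }C\to0.
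\end{align*}
The coefficients are the unique bounded nonnegative Borel solutions of
\begin{align}
Z_i(x,t)&=\min_{\nu\in\Opt_i(x,t)}\int_t^TS\Big[\frac{\Psi^2}{4}+\langle Z\rangle\Big]ds,\label{eq:Z}\\
W_i(x,t)&=\min_{\nu\in\Opt_i(x,t),\;n}\int_t^TS\Big[\frac{\Psi^2}{4n}+\frac{\langle W\rangle}{\rho}\Big]ds,\label{eq:W}\\
w_i(x,t)&=\min_{\nu\in\Opt_i(x,t)}\int_t^TS\big[\Psi+\langle w\rangle\big]ds.\label{eq:w}
\end{align}
In \eqref{eq:W}, $n\ge0$ ranges over measurable functions with $\int_t^Tn\le1$, we put $\rho(s)=1-\int_t^sn$, and $0/0$ means $0$.

Moreover, let $C\to0$ along a sequence, and take any policies from $(x,t,i)$ with $J+C\,\E N=v_i^C(x,t)+o(\sqrt C)$. Along a subsequence, the controls of their initial plans converge to a minimizer $\nu$ in \eqref{eq:w}, and their observation times satisfy
\begin{equation}\label{eq:density}
\sqrt C\sum_{k\ge1}\delta_{\sigma_k}\;\rightharpoonup\;\tfrac12\Psi(s)\,ds.
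\end{equation}
\end{theorem}

In \eqref{eq:W}, $n$ is the rate at which the budget is spent, and $\rho$ is the fraction that remains.

\begin{rem}
Along an ordinary control, $\Psi=\sqrt{2\kappa_i}$, and \eqref{eq:density} corresponds to one observation every $\sqrt{2C/\kappa_i}$ units of time. Suppose the fully observed problem has a unique optimal feedback, and let $\mathcal L$ be the space-time generator of the optimally controlled process. Then \eqref{eq:Z}--\eqref{eq:w} formally become the transport systems
\[
\mathcal LZ+\kappa/2=0,\qquad\mathcal LW+\sqrt{2\kappa W}=0,\qquad\mathcal Lw+\sqrt{2\kappa}=0.
\]
\end{rem}

\begin{rem}
Termination rates $\gamma_i(x)$ that depend on both the mode and the state are also excluded in \cite{GV}. They are covered here if they and the termination costs $\phi_i$ have finite norms. Add an absorbing mode with zero costs, entered at the rate $\gamma_i$, and replace $K_i$ by $K_i+\gamma_i\phi_i$. Being told of termination at once does not affect the controls used before it, and saves at most two fees.
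\end{rem}

\section{Deriving the Expansions}\label{sec:proof}

We first express the regret through the initial plan. We then bound the cost of unnoticed switches from below and from above, and close the argument by a comparison principle.

\subsection{Reduction to the Initial Plan}

Fix a policy, and let $a$, $y$, $S$ belong to its initial plan. For $s\in(\sigma_{k-1},\sigma_k]$, write $\us=\sigma_{k-1}$ and $\os=\sigma_k$. For $j\ne i$, let $R_j(s)$ be the regret of the subtree entered if this plan's observation at $\os$ returns $j$. Put $R_j(s)=0$ if $\os=T$. Define
\begin{align*}
D&=\int_t^TS(s)\,(s-\us)\,\kappa_i(y,s,a)\,ds,\\
Q&=\int_t^TS\,\ell_i\,ds+C\sum_{k\ge1}S(\sigma_k)+D+\int_t^TS\sum_{j\ne i}\lambda_{ij}(y)\,R_j\,ds.
\end{align*}

\begin{lemma}\label{l:plan}
If all cycles of the initial plan have length at most $H$, then
\[
e^{-cH}Q-cH^2\le\Reg\le e^{cH}Q+cH^2+cH\sup_{j,s}R_j(s).
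\]
\end{lemma}
\begin{proof}
Let $\beta_j(s)$ be the probability that $\mu(s)=j$ and that all observations strictly before $s$ returned $i$. By \eqref{eq:regret},
\begin{equation}\label{eq:beta}
\Reg=\int_t^T\sum_j\beta_j\ell_j\,ds+C\sum_{k\ge1}\beta_i(\sigma_{k-1})+\sum_{k\ge1}\sum_{j\ne i}\beta_j(\sigma_k)R_j(\sigma_k).
\end{equation}
Two or more switches occur in $[\us,s]$ with conditional probability at most $B^2(s-\us)^2$. Multiplying over cycles gives $S\le\beta_i\le e^{cH}S$. For $j\ne i$, separating the histories with exactly one switch in the current cycle gives
\[
\beta_j(s)=\vartheta_j(s)\int_{\us}^sS(\tau)\lambda_{ij}(y(\tau))\,d\tau+\epsilon_j(s),
\]
where $e^{-cH}\le\vartheta_j\le e^{cH}$, $\epsilon_j\ge0$, and $\sum_j\epsilon_j(s)\le B^2(s-\us)^2$. Substitute these in \eqref{eq:beta}. In its first term, replacing the integral over $\tau$ by $(s-\us)S(s)\lambda_{ij}(y(s))$ causes a total error of at most $cH^2$. All terms are nonnegative, so both bounds follow.
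\end{proof}

\subsection{A Lower Bound for Every Plan}

For a finite measure $m$ and a bounded function $k\ge0$, Fubini's theorem gives
\begin{equation}\label{eq:layer}
\iint\min\{k(\cdot),k(\cdot')\}\,dm\,dm=\int_0^\infty m(k>r)^2\,dr.
\end{equation}
Hence $\Psi(s)=\sqrt2\,\|\Theta_s\|_2$, where $\Theta_s(r)=\nu_s\{a:\kappa_i(y(s),s,a)>r\}$ and the norm is that of $L^2(dr)$.

\begin{prop}\label{p:lower}
Let $h\to0$ along a sequence. Consider plans whose starting points tend to $(x,t)$ and whose longest cycles tend to zero. Suppose their controls converge to $\nu$, and $h\sum_{k\ge1}\delta_{\sigma_k}$ converges weakly to a finite measure $\eta$ with absolutely continuous part $n\,ds$. Then
\[
\liminf\frac Dh\ge\int_t^TS\,\frac{\Psi^2}{4n}\,ds.
\]
\end{prop}
\begin{proof}
Mark the quantities of each plan by a superscript $h$, and put $k^h(s)=\kappa_i(y^h(s),s,a^h(s))$. On a cycle $I$, let $m_I(r)=|\{s\in I:k^h(s)>r\}|$. By \eqref{eq:layer},
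\begin{equation}\label{eq:order}
\int_I(s-\us)k^h(s)\,ds=\iint_{s'<s}k^h(s)\,ds'ds\ge\frac12\iint_{I^2}\min\{k^h(s),k^h(s')\}\,ds'ds=\frac12\|m_I\|_2^2.
\end{equation}
Let $\chi>0$ be continuous on $[0,T]$. Let $\varphi\ge0$ be continuous on $[0,T]\times[0,\sup\kappa_i]$, with $\|\varphi(s,\cdot)\|_2\le1$ for all $s$. If $I$ ends at $\sigma$, then
\[
h\chi(\sigma)+\frac1h\int_I(s-\us)k^h\,ds\ge\sqrt{2\chi(\sigma)}\,\|m_I\|_2\ge\sqrt{2\chi(\sigma)}\int_I\int_0^{k^h(s)}\varphi(\sigma,r)\,dr\,ds.
\]
Multiply by $S^h(\sigma)$, which is at most $S^h$ on $I$, and sum over cycles. On the right, uniform continuity lets us replace $\sigma$ by $s$ and $S^h$ by $S$, with an error $o(1)$. The resulting integrand is a bounded lower semicontinuous function of $(s,y^h(s),a^h(s))$. The occupation measures of these triples converge weakly to $ds\,\delta_{y(s)}\,\nu_s$. Therefore
\[
\int\chi S\,d\eta+\liminf\frac Dh\ge\int_t^TS\sqrt{2\chi}\int\varphi(s,r)\,\Theta_s(r)\,dr\,ds.
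\]
The admissible $\varphi$ are dense in $L^2$ among the measurable functions with the same constraints. Taking the supremum over them gives
\[
\liminf\frac Dh\ge\int_t^TS\sqrt\chi\,\Psi\,ds-\int\chi S\,d\eta.
\]
By approximation in $L^1(ds+\eta)$, this holds for all bounded Borel $\chi\ge0$. Take $\chi=0$ on a null set carrying the singular part of $\eta$, and $\sqrt\chi=\min\{\Psi/(2n),q\}$ elsewhere. Letting $q\to\infty$ completes the proof.
\end{proof}

\subsection{A Plan That Attains the Bound}

Fix $\nu\in\Opt_i(x,t)$ with trajectory $y$. Equality holds in \eqref{eq:order} when $k^h$ decreases over the cycle. We will therefore reorder the control values of $\nu$ within cycles of length $O(h)$. This moves the state by $O(h)$, which could change the cost by as much as the term we are computing. It could also move the state across a kink of some $u_j$. We show that optimality of $\nu$ rules out both effects. The argument compares an ordering with its reverse, an idea familiar from Goh's condition for singular controls \cite{goh}.

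The kinks along $y$ are measured by the following seminorms in $e\in\R^{d+1}$:
\[
\omega_j(s,e)=\max_{p,p'\in D^+u_j(y(s),s)}(p-p')\cdot e,\qquad\Omega(s,e)=\sum_{j\ne i}\lambda_{ij}(y(s))\,\omega_j(s,e).
\]
Let $X=(y,S,G)$, where $G(s)=\int_t^sS\,K_i$. It solves $X'=\mathbf F(X,\nu_s)$ with
\[
\mathbf F(X,a)=\big(f(y,a),\,-\lambda_i(y)S,\,S\,K_i(y,a)\big).
\]
Consider two families of controls $\nu^\pm$ from $(x,t,i)$, indexed by $h\to0$, and put $\xi^\pm=X^\pm-X$. We call them \emph{opposite variations} if
\[
\sup|\xi^\pm|=O(h),\qquad(\xi^++\xi^-)(T)=o(h),\qquad\int_t^T\chi\cdot(\xi^++\xi^-)\,ds=o(h)
\]
for every fixed bounded measurable $\chi$.

\begin{lemma}\label{l:opp}
For opposite variations,
\[
\J_i(x,t,\nu^+)-u_i(x,t)=o(h)\qquad\text{and}\qquad\int_t^T\Omega\big(s,(y^+-y,0)\big)\,ds=o(h).
\]
\end{lemma}
\begin{proof}
Let $p_j(s)$ be the centroid of $D^+u_j(y(s),s)$ in its affine hull. It is a Borel function of $s$. Put $e^\pm=(y^\pm-y,0)$ and
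\[
\Delta_j^\pm(s)=\max_{p\in D^+u_j(y(s),s)}(p_j(s)-p)\cdot e^\pm(s)\ge0.
\]
The centroid of an $m$-dimensional convex body is separated from each supporting hyperplane by at least $1/(m+1)$ of the corresponding width \cite{BF}. Hence $\omega_j(s,e^\pm)\le(d+2)\Delta_j^\pm$.

By \eqref{eq:super}, $u_j(y^\pm,s)\le u_j(y,s)+p_j\cdot e^\pm-\Delta_j^\pm+O(h^2)$. In $\J_i$ these values have nonnegative coefficients, and everything else is a $C^{1,1}$ function of $X$. Thus
\[
\big[\J_i(x,t,\nu^\pm)-u_i(x,t)\big]+\int_t^TS\sum_{j\ne i}\lambda_{ij}(y)\Delta_j^\pm\,ds\le\chi_T\cdot\xi^\pm(T)+\int_t^T\chi\cdot\xi^\pm\,ds+O(h^2),
\]
where the vector $\chi_T$ and the bounded function $\chi$ depend neither on $h$ nor on the sign. Add the two inequalities. The right side is $o(h)$ and all four terms on the left are nonnegative, so each is $o(h)$.
\end{proof}

\begin{lemma}\label{l:flat}
For a.e.\ $s$ and $\nu_s$-a.e.\ $a$, we have $\Omega(s,\bar f(y(s),a))=0$, and $\kappa_i$ is continuous at $(y(s),s,a)$.
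\end{lemma}
\begin{proof}
Put $\tilde f(s,a)=f(y(s),a)-f(y(s),\nu_s)$ and $V(s)=\int\tilde f\tilde f^{\top}d\nu_s$. Fix a coordinate $k$ and a rational $s_0\in(t,T)$. For small $h$, the measures
\[
\nu_s^\pm(da)=\big(1\pm h\,\mathbf 1_{s>s_0}\,\tilde f_k(s,a)\big)\,\nu_s(da)
\]
are relaxed controls. They satisfy $\xi^\pm=\pm h\zeta+O(h^2)$, where $\zeta$ solves the linearized equation, so they are opposite variations. For $s>s_0$ the $y$-component of $\zeta$ satisfies
\[
\zeta_y'=D_xf(y,\nu_s)\,\zeta_y+V_k(s),\qquad\zeta_y(s_0)=0,
\]
where $V_k$ is the $k$-th column of $V$. Lemma \ref{l:opp} gives $\Omega(s,(\zeta_y(s),0))=0$ for a.e.\ $s>s_0$.

At a Lebesgue point $s$ of $V$, we have $\zeta_y(s)/(s-s_0)\to V_k(s)$ as $s_0\uparrow s$. So for a.e.\ $s$ the seminorm $\Omega(s,(\cdot,0))$ vanishes on the range of $V(s)$. This range contains $\tilde f(s,a)$ for $\nu_s$-a.e.\ $a$. Since $\Omega(s,(y'(s),1))=0$ a.e.\ by (S3), the first claim follows.

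At such a point, if $\lambda_{ij}(y(s))>0$ then $p\cdot\bar f$ is constant on $D^+u_j(y(s),s)$, and (S2) makes $\ell_j$ continuous there. If $\lambda_{ij}(y(s))=0$, then $\lambda_{ij}\ell_j$ is continuous there because $\ell_j$ is bounded.
\end{proof}

For a bounded Borel function $\Upsilon$ with values in a separable Banach space, put
\[
\osc_I\Upsilon=\frac1{|I|}\iint_{I^2}\|\Upsilon(s)-\Upsilon(s')\|\,ds\,ds'.
\]
As the mesh of a partition tends to zero,
\begin{equation}\label{eq:osc}
\sum_I\osc_I\Upsilon\to0.
\end{equation}
Indeed, this is clear for continuous $\Upsilon$, and the sum is always at most $2\|\Upsilon\|_{L^1}$.

\begin{lemma}\label{l:reverse}
Partition $[t,T]$ into cycles of length $O(h)$. Suppose that on each cycle $I$ the ordinary control $a^+$ maps Lebesgue measure to $\int_I\nu_s\,ds$. Put $a^-(s)=a^+(\us+\os-s)$. Then $a^\pm$ are opposite variations.
\end{lemma}
The proof is a second-order expansion, given in Appendix \ref{app:reverse}.

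\begin{prop}\label{p:upper}
Let $n$ be a positive step function on $[t,T]$. Divide each step $U$ into $\lceil n|U|/h\rceil$ equal cycles. There are ordinary controls $a^h$ whose trajectories and survival probabilities are within $O(h)$ of $y$ and $S$, and for which
\begin{itemize}
\item[(i)] $\int_t^TS^h\,\ell_i(y^h,s,a^h)\,ds=o(h)$;
\item[(ii)] $\limsup D/h\le\int_t^TS\,\Psi^2/(4n)\,ds$;
\item[(iii)] the vector $e^h(s)=(y^h(\os)-y(s),\,\os-s)$ is $O(h)$ uniformly, and $\int_t^T\Omega(s,e^h(s))\,ds=o(h)$.
\end{itemize}
\end{prop}
\begin{proof}
On a cycle $I$, split $I\times A$ into finitely many classes according to the value of $\lfloor\kappa_i(y(s),s,a)/h\rfloor$. Give each class a subinterval of $I$ whose length is its mass under $ds\,\nu_s(da)$, placing larger values earlier. Every finite Borel measure on a compact metric space is an image of Lebesgue measure on an interval. So we obtain a Borel map $(\varsigma,a^h):I\to I\times A$ that takes Lebesgue measure to $ds\,\nu_s(da)$, and for which
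\[
k(s):=\kappa_i\big(y(\varsigma(s)),\varsigma(s),a^h(s)\big)\quad\text{satisfies}\quad k(s)\le k(s')+h\ \text{ for }s'<s.
\]
Lemmas \ref{l:reverse} and \ref{l:opp} apply with $a^+=a^h$. They give the $O(h)$ bounds and, by \eqref{eq:gap}, statement (i).

For (ii), we use the ordering, \eqref{eq:layer}, and the Cauchy--Schwarz inequality:
\[
\int_I(s-\us)k(s)\,ds\le\frac12\Big\|\int_I\Theta_s\,ds\Big\|_2^2+h|I|^2\le\frac{|I|}4\int_I\Psi^2\,ds+h|I|^2.
\]
Here $|I|=(1+o(1))h/n$. It remains to replace $k(s)$ by $\kappa_i(y^h(s),s,a^h(s))$. Let
\[
\delta_r(s,a)=\sup_{|z-(y(s),s)|<r}\kappa_i(z,a)-\kappa_i(y(s),s,a).
\]
For some $r=O(h)$, the replacement adds at most $O(h)\iint\delta_r\,d\nu_s\,ds$. This is $o(h)$ by Lemma \ref{l:flat} and dominated convergence.

For (iii), write $e^h(s)=(y^h(s)-y(s),0)+\int_s^{\os}\bar f(y^h,a^h)\,ds'$. Lemma \ref{l:opp} handles the first part. On a cycle $I$, the second part contributes at most
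\[
\int_I\int_I\int_A\Omega\big(s,\bar f(y(s'),a)\big)\,\nu_{s'}(da)\,ds'\,ds+O(h|I|^2).
\]
By Lemma \ref{l:flat}, the triple integral would vanish if $\Omega(s,\cdot)$ were replaced by $\Omega(s',\cdot)$. It is therefore at most $c|I|\osc_I\Omega$, where we view $\Omega(s,\cdot)$ as a continuous function on the unit ball. Summing and using \eqref{eq:osc} gives (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For the three schemes, put $h=(T-t)/L$, $h=1/L$, and $h=\sqrt C$, respectively. In the spirit of \cite{BP}, let $\underline Z,\underline W,\underline w$ be the lower limits of $(v-u)/h$ as $L\to\infty$ or $C\to0$ and the starting point tends to $(x,t)$. Let $\overline Z,\overline W$ be the upper limits at a \emph{fixed} starting point. For the priced scheme, put
\[
\overline w^P=\limsup_{C\to0}\frac{v^{C,P}-u}{\sqrt C},\qquad\overline w=\lim_{P\to\infty}\overline w^P\ \ge\ \limsup_{C\to0}\frac{v^C-u}{\sqrt C}.
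\]
All these functions are Borel, nonnegative, and bounded, by Propositions \ref{p:reg} and \ref{p:apriori}. Write $\mathcal T$ for the operator on the right of \eqref{eq:Z}, \eqref{eq:W}, or \eqref{eq:w}, with an infimum in place of the minimum.

\textbf{Step 1: the lower limits satisfy $\underline g\ge\mathcal T\underline g$.}
Choose starting points and policies for which $\Reg/h\to\underline g_i(x,t)$. In the on-demand schemes, insert additional observations at the multiples of $h^{3/4}$ and ignore their results. This adds $o(h)$ to the fees, or $o(L)$ to the budget, in which case we rename the enlarged budget $L$. The limit of $\Reg/h$ is unchanged, and the cycles now have length $O(h^{3/4})$. Lemma \ref{l:plan} gives $\Reg\ge Q-o(h)$.

The measures $h\sum\delta_{\sigma_k}$ have bounded mass; for the priced scheme this follows from $Q=O(h)$. Pass to a subsequence with limits $\nu$ and $\eta$ as in Proposition \ref{p:lower}. Since $\int S^h\ell_i=O(h)$, identity \eqref{eq:gap} and continuity of $\J_i$ show that $\nu\in\Opt_i(x,t)$.

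Fix $s\in(t,T)$ and let $\os=\sigma_k$. Then $(y^h(\os),\os)\to z:=(y(s),s)$, and each subtree is an admissible policy from that point.
\begin{itemize}
\item In the periodic scheme $n=1$. The subtree has $L-k\to\infty$ cycles of the same length $h$, so $\liminf R_j(s)/h\ge\underline Z_j(z)$.
\item In the budgeted scheme $\int n\le1$. For each $\epsilon>0$, the subtree eventually has at most $\lceil(\rho(s)+\epsilon)L\rceil$ cycles. Hence $\liminf R_j(s)/h\ge\underline W_j(z)/\rho(s)$.
\item In the priced scheme $\liminf R_j(s)/h\ge\underline w_j(z)$. The fee term of $Q/h$ tends to $\int S\,d\eta$.
\end{itemize}
Fatou's lemma and Proposition \ref{p:lower} now give the claim for the first two schemes. For the third they give
\begin{equation}\label{eq:chain}
\underline w_i(x,t)\ge\int S\,d\eta+\int_t^TS\Big[\frac{\Psi^2}{4n}+\langle\underline w\rangle\Big]ds\ge\int_t^TS\big[\Psi+\langle\underline w\rangle\big]ds,
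\end{equation}
because $n+\Psi^2/(4n)\ge\Psi$.

\textbf{Step 2: the upper limits satisfy $\overline g\le\mathcal T\overline g$.}
Fix $\nu\in\Opt_i(x,t)$ and a positive step function $n$. Take $n=1$ in the periodic scheme and $\int n<1$ in the budgeted scheme. Use the initial plan of Proposition \ref{p:upper}. If its $k$-th observation returns $j\ne i$ before time $T$, continue with a policy that is optimal to within $h^2$ for
\[
\tilde v=v_j^{\per,L-k},\qquad v_j^{\bud,L-k},\qquad\text{or}\qquad v_j^{C,P}.
\]
For small $h$, the resulting policy is admissible for $v_i^{\per,L}$, $v_i^{\bud,L}$, or $v_i^{C,P+1}$. Proposition \ref{p:apriori} gives $\sup R_j=O(h)$, so Lemma \ref{l:plan} gives $\Reg\le Q+o(h)$.

Fix $s\in(t,T)$ and put $z=(y(s),s)$ and $e=e^h(s)$. Take $p\in D^+\tilde v(z)$ and $p'\in D^+u_j(z+e)$. Applying \eqref{eq:super} to both functions,
\[
R_j(s)\le(\tilde v-u_j)(z+e)+h^2\le(\tilde v-u_j)(z)+(p-p')\cdot e+O(h^2).
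\]
The functions $\tilde v$ are uniformly regular and converge uniformly to $u_j$. By (S2), both $p$ and $p'$ approach $D^+u_j(z)$. Hence $(p-p')\cdot e\le\omega_j(s,e)+o(h)$.

It follows that the uniformly bounded quantity $(R_j(s)-\omega_j(s,e^h(s)))/h$ has upper limit at most $\overline Z_j(z)$, $\overline W_j(z)/\rho(s)$, or $\overline w^P_j(z)$, respectively. By Proposition \ref{p:upper}(iii), the $\omega_j$ terms contribute $o(h)$ to $Q$. Fatou's lemma and parts (i) and (ii) of that proposition then yield
\begin{gather*}
\overline Z_i\le\int_t^TS\Big[\frac{\Psi^2}4+\langle\overline Z\rangle\Big]ds,\qquad
\overline W_i\le\int_t^TS\Big[\frac{\Psi^2}{4n}+\frac{\langle\overline W\rangle}\rho\Big]ds,\\
\overline w_i^{P+1}\le\int_t^TS\Big[n+\frac{\Psi^2}{4n}+\langle\overline w^P\rangle\Big]ds.
\end{gather*}
In the last inequality let $P\to\infty$. Then approximate $\Psi/2+\epsilon$ in $L^1$ by step functions $n\ge\epsilon$, and let $\epsilon\to0$.

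In the budgeted scheme we must still allow a general $n$. Replacing it by $(1-2\epsilon)n+\epsilon/(T-t)$ multiplies the integral by at most $(1-2\epsilon)^{-1}$ and bounds both $n$ and $\rho$ away from zero. Approximation in $L^1$ by step functions then applies. This proves the claim for all three schemes.

\textbf{Step 3: comparison.}
Let $\overline g\le\mathcal T\overline g$ and $\underline g\ge\mathcal T\underline g$ be any bounded nonnegative Borel functions. Fix $\theta>1$ and $\gamma>\theta B/(\theta-1)$, and put
\[
\Delta=\sup_{i,x,t}e^{-\gamma(T-t)}\big(\overline g_i-\theta\underline g_i\big)^+(x,t).
\]
In the budgeted scheme, take $(\nu,n)$ nearly minimizing for $\mathcal T\underline g$, and use $(\nu,n/\theta)$ in $\mathcal T\overline g$. The new remaining fraction is at least $\max\{\rho,1-1/\theta\}$. In the other schemes, use the same $\nu$ in both. In each case,
\[
\overline g_i(x,t)\le\theta\underline g_i(x,t)+\frac\theta{\theta-1}\int_t^TB\Delta\,e^{\gamma(T-s)}ds.
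\]
Thus $\Delta\le\frac{\theta B}{(\theta-1)\gamma}\Delta$, so $\Delta=0$. Letting $\theta\downarrow1$ gives $\overline g\le\underline g$.

\textbf{Conclusion.}
The upper and lower limits coincide and solve $g=\mathcal Tg$. Step 3 gives uniqueness, and Step 1 provides a minimizer. Finally, apply Step 1 to the policies in the last statement of the theorem. The inserted observations change neither $\nu$ nor $\eta$. Both inequalities in \eqref{eq:chain} must now be equalities. So $\nu$ is a minimizer, $\eta$ has no singular part, and $n=\Psi/2$ a.e. \qed

\section{A Reduced Method for State-dependent Rates}\label{sec:reduced}

With constant rates, the belief at a time $\tau$ after observing mode $m$ is $\mathbf e_m\exp(\tau\Lambda)$, where $\mathbf e_m$ is the $m$-th unit row vector. This is the basis of the method in \cite{GV}. With state-dependent rates we evaluate the same expression at the current state and correct the running cost:
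\begin{align}
\hat b^m(x,\tau)&=\mathbf e_m\exp(\tau\Lambda(x)),\nonumber\\
\hat K_m(x,s,\tau,a)&=\sum_j\hat b^m_j(x,\tau)K_j(x,a)-\sum_j\big(f(x,a)\cdot\nabla_x\hat b_j^m(x,\tau)\big)\,u_j(x,s).\label{eq:Khat}
\end{align}
Moving through space changes $\hat b^m$, although it cannot change what has already happened to the mode. The second sum compensates for this spurious change, valued by $u$. It is a use of potential-based shaping \cite{NHR}, and it needs no derivatives of $u$.

The reduced model has running cost $\hat K_m$, draws observation outcomes and the terminal mode from $\hat b^m$, and allows only cycles of length at most $H=C^{1/3}$. Let $\hat v_m$ be its optimal cost over finite decision trees, including fees. With $\hat v_j(\cdot,T)=\psi_j$, it satisfies
\begin{equation}\label{eq:red}
\hat v_m(x,t)=\inf_{a(\cdot),\,\sigma}\Big\{\int_t^\sigma\hat K_m(y,s,s-t,a)\,ds+C+\sum_j\hat b^m_j(y(\sigma),\sigma-t)\,\hat v_j(y(\sigma),\sigma)\Big\},
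\end{equation}
where $t<\sigma\le\min\{t+H,T\}$. The state of this model is $(x,t,\tau,m)$, so its dimension does not grow with $M$. Formally, it corresponds to the $M$ quasi-variational inequalities
\[
\max\Big\{-\partial_tV_m-\partial_\tau V_m-\min_a\big[\hat K_m+f\cdot\nabla V_m\big],\ \ V_m-C-\sum_j\hat b_j^mV_j(x,t,0)\Big\}=0
\]
for $V_m(x,t,\tau)$, with a forced observation at $\tau=H$. Our guarantee concerns \eqref{eq:red}.

\begin{theorem}\label{thm:reduced}
Suppose Assumptions \ref{a:data} and \ref{a:info} hold and $0<C\le1/4$. Then $|\hat v_i-v_i^C|\le cC^{2/3}$ on $\R^d\times[0,T)$, with $c$ depending only on $B,T,d$. If the planner always chooses a cycle that attains the infimum in \eqref{eq:red} to within $C^2$, then in the true model
\[
J+C\,\E N\le v_i^C+cC^{2/3}.
\]
\end{theorem}
\begin{proof}
Along a cycle, put $\hat b(s)=\hat b^m(y(s),s-t)$. Since $\partial_\tau\hat b^m=\hat b^m\Lambda$, definition \eqref{eq:Khat} gives
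\[
\frac d{ds}\sum_j\hat b_j\,u_j(y,s)=\sum_j\hat b_j\ell_j-\hat K_m.
\]
Hence \eqref{eq:regret} holds in the reduced model, with the same functions $\ell_j\ge0$ weighted by $\hat b$. In particular, $\hat r:=\hat v-u$ is nonnegative. The proof of Proposition \ref{p:apriori}, with $\lceil T/\sqrt C\rceil$ equal cycles, gives $\hat r\le c\sqrt C$.

For a cycle and a path $\beta$ of probability vectors, let
\[
\mathcal E(\beta)=\int_t^\sigma\sum_j\beta_j\ell_j\,ds+C+\sum_j\beta_j(\sigma)\,\hat r_j(y(\sigma),\sigma)-\hat r_m(x,t).
\]
Equation \eqref{eq:red} says that the infimum of $\mathcal E(\hat b)$ is zero. The true belief $b(s)$ is generated by the matrices $\Lambda(y(s'))$ for $t\le s'\le s$. Each differs from $\Lambda(y(s))$ by at most $c(s-t)$ in the maximum row sum norm. Duhamel's formula gives $|b(s)-\hat b(s)|_1\le c(s-t)^2$, and so
\begin{equation}\label{eq:resid}
|\mathcal E(b)-\mathcal E(\hat b)|\le c(\sigma-t)^3+c(\sigma-t)^2\sqrt C\le cC^{2/3}(\sigma-t).
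\end{equation}
The sum of $\mathcal E(b)$ over the cycles of a policy has true expectation $J+C\,\E N-\hat v_i$. So every policy with cycles of length at most $H$ costs at least $\hat v_i-cC^{2/3}$. Any policy can be put in this form by adding at most $T/H+1$ ignored observations. Therefore $v_i^C\ge\hat v_i-cC^{2/3}$.

For the planner in the statement, $\mathcal E(\hat b)\le C^2$ in every cycle. Sum \eqref{eq:resid} over the first $N_k=\min\{N,k\}$ cycles, which end at a time $T_k$, and use $\hat r\ge0$:
\[
\E\Big[\int_t^{T_k}\ell_{\mu(s)}\,ds+(C-C^2)N_k\Big]\le\hat r_i(x,t)+cC^{2/3}.
\]
Letting $k\to\infty$ gives $C\,\E N\le c$, and then $J+C\,\E N\le\hat v_i+cC^{2/3}$. This planner's tree may be infinite, but finishing with a single cycle after $k$ observations gives finite trees whose costs converge to its cost. Hence $v_i^C\le J+C\,\E N$, and both claims follow.
\end{proof}

Since $C^{2/3}=o(\sqrt C)$, this planner attains the coefficient $w$ of Theorem \ref{thm:main}.

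\begin{rem}
The correction in \eqref{eq:Khat} is needed. Take $f=1$, $K_i=0$, $\psi=(0,1)$, $\lambda_{21}=0$, and $\lambda_{12}(x)=1+x$ on $[0,T]$, starting at $x=t=0$ in mode 1. There is nothing to control, so $v_1^C=u_1+C$. With $k$ cycles, the uncorrected model overestimates the integrated switching rate by $\frac12\sum|I|^2\ge T^2/(2k)$, and it pays fees of order $Ck$. Its value is therefore wrong by at least a positive multiple of $\sqrt C$.
\end{rem}

\section{Examples}\label{sec:examples}

\subsection{Isotropic Path Planning}

Let the dynamics be $f(x)a$, with a scalar speed $f>0$ and $|a|\le1$, and let $K_i$ be independent of $a$. By \eqref{eq:dpp}, \eqref{eq:gap}, and lower semicontinuity, $\min_a\ell_j=0$. Where the $u_j$ are differentiable, we therefore have $\ell_j=f\,(|\nabla u_j|+a\cdot\nabla u_j)$, with spatial gradients. Thus
\[
\kappa_i=\alpha+a\cdot\mathbf g,\qquad\alpha=f\sum_{j\ne i}\lambda_{ij}|\nabla u_j|,\qquad\mathbf g=f\sum_{j\ne i}\lambda_{ij}\nabla u_j.
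\]
If the planner moves at full speed, at an angle $\theta_{ij}$ to the direction that is optimal in mode $j$, then
\[
\Psi^2=2f\sum_{j\ne i}\lambda_{ij}\,|\nabla u_j|\,(1-\cos\theta_{ij}).
\]
Observations are most frequent where a likely switch would call for a sharp turn.

If the fully observed planner is at rest, every $\nu$ with mean zero gives the same path and cost. Then \eqref{eq:Psi} becomes
\[
\Psi^2=2\alpha-\iint|(a-a')\cdot\mathbf g|\,\nu(da)\,\nu(da').
\]
The double integral is at most $|\mathbf g|$. For $\mathbf g\ne0$, equality holds only when $\nu$ puts equal weights on $\pm\mathbf g/|\mathbf g|$. The best value is thus $\Psi^2=2\alpha-|\mathbf g|$, while standing still gives $2\alpha$. In each cycle the planner moves along $\mathbf g$ and then back, so that it is already heading the right way when a switch is most likely to have happened. This resembles the excursions before each observation in the rotating surveillance experiments of \cite{GV}, although those use a bounded domain and a long period.

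\subsection{A Solvable Problem}

Let $d=1$, $f=a\in[-1,1]$, $\lambda_{12}=\lambda>0$, and $\lambda_{21}=0$. For $|x|\le T+1$ put
\[
K_1=x^2+\lambda x,\qquad\psi_1=0,\qquad K_2=0,\qquad\psi_2=-x,
\]
and cut these off smoothly elsewhere. Start at $x=t=0$ in mode 1. Near all reachable points, $u_2=-x-(T-s)$, so $\kappa_1=\lambda(1-a)$. Also $\kappa_2=0$. Since $\J_1=\int_0^Te^{-\lambda s}[y^2-\lambda(T-s)]\,ds$, the optimal controls are exactly those with $y\equiv0$. The smallest value of $\Psi$ is $\sqrt\lambda$, and Theorem \ref{thm:main} gives
\[
Z_1=\frac{1-e^{-\lambda T}}4,\qquad W_1=\frac{(1-e^{-\lambda T/2})^2}\lambda,\qquad w_1=\frac{1-e^{-\lambda T}}{\sqrt\lambda}.
\]
Standing still until a switch is detected would double $Z_1$ and $W_1$ and multiply $w_1$ by $\sqrt2$. By the last part of the theorem, the initial controls of all asymptotically optimal priced policies converge to $\frac12(\delta_{-1}+\delta_1)$. Oscillation is therefore necessary in this problem.

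\section{Conclusion}\label{sec:concl}

We have found the leading cost of occasional observation for periodic, budgeted, and priced observations. In each case it is determined by the fully observed problem, even when the switching rates depend on the state. For priced observations, a reduced dynamic program attains this leading term without tracking the true belief.

Our proofs use a finite horizon, smooth data, exact observations, and rates that do not depend directly on the control. Hard obstacles and exit-time targets can destroy the regularity in Proposition \ref{p:reg}, so they need further arguments. The remainders in Theorem \ref{thm:main} are pointwise, and we give no rate for them. We also do not know whether the exponent $2/3$ in Theorem \ref{thm:reduced} can be improved without adding state variables.

\appendix

\section{Regularity of the Value Functions}\label{app:reg}

\begin{proof}[Proof of Proposition \ref{p:reg}]
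Put $\theta=T-t$ and rescale time to $[0,1]$. Each class of strategies becomes a set of maps from mode histories to controls and observation times. This set does not depend on $(x,\theta)$.

Fix a strategy, and a history with switches at $s_1<\dots<s_q$ through the modes $i=i_0,\dots,i_q$. The trajectory solves $y'=\theta f(y,a)$ with $y(0)=x$. By Gronwall's inequality, its first derivatives in $(x,\theta)$ are bounded by $c$ and are $c$-Lipschitz. The history has density
\[
\prod_{k=1}^q\theta\lambda_{i_{k-1}i_k}(y(s_k))\;\exp\Big(-\theta\int_0^1\lambda_{\mu(s)}(y(s))\,ds\Big)
\]
and cost $\theta\int_0^1K_\mu(y,a)\,ds+\psi_{i_q}(y(1))+CN$. The last term does not depend on $(x,\theta)$ and is at most $P$, where we take $P=0$ if there are no fees.

By the product rule, the density times the cost has $C^{1,1}$ norm in $(x,\theta)$ at most $c^{q+1}(1+P)\prod_k\|\lambda_{i_{k-1}i_k}\|$. Sum over modes and integrate over switching times. The expected cost then has norm at most $(1+P)\sum_qc^{q+1}B^q/q!$. An infimum of functions with a common $C^{1,1}$ bound is regular with a comparable constant.
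\end{proof}

\section{Reversing the Order Within a Cycle}\label{app:reverse}

\begin{proof}[Proof of Lemma \ref{l:reverse}]
The controls $\nu$, $a^+$, and $a^-$ have the same distribution on each cycle $I=[\sigma,\sigma']$. Freezing the state at the start of the cycle gives $|\xi^\pm(\sigma')|\le(1+c|I|)|\xi^\pm(\sigma)|+c|I|^2$. Hence $\xi^\pm=O(h)$ at the ends of the cycles, and therefore everywhere.

Let $X_0=X(\sigma)$. For each of the three controls, marked by $\bullet$, let $\phi^\bullet(s)$ and $\Phi^\bullet(s)$ be $\mathbf F$ and $D_X\mathbf F$ evaluated at $X_0$ and at that control's value at time $s$. We omit the mark for $\nu$, whose deviation $\xi$ is zero. Taylor expansion gives, for $s\in I$,
\begin{align}
X^\bullet(s)&=X_0+\xi^\bullet(\sigma)+\int_\sigma^s\phi^\bullet+O(h^2),\label{eq:t1}\\
X^\bullet(\sigma')&=X_0+\xi^\bullet(\sigma)+\int_I\phi^\bullet+\Big(\int_I\Phi^\bullet\Big)\xi^\bullet(\sigma)+\iint_{s'<s}\Phi^\bullet(s)\phi^\bullet(s')+O(h^2|I|).\label{eq:t2}
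\end{align}
The single integrals over $I$ are the same for all three controls. By reflection, the double integrals for $a^+$ and $a^-$ add up to $(\int_I\Phi)(\int_I\phi)$. For $\nu$,
\[
2\iint_{s'<s}\Phi(s)\phi(s')-\int_I\Phi\int_I\phi=\iint_{s'<s}\big[\Phi(s)\phi(s')-\Phi(s')\phi(s)\big]=O(h\epsilon_I).
\]
Here $\epsilon_I=\osc_I\Upsilon+h|I|$, with $\Upsilon(s)=(\mathbf F,D_X\mathbf F)(X(s),\nu_s)$. By \eqref{eq:osc}, $\sum_I\epsilon_I\to0$.

Put $\bar\xi=\xi^++\xi^-$. From \eqref{eq:t2},
\[
|\bar\xi(\sigma')|\le(1+c|I|)\,|\bar\xi(\sigma)|+O(h\epsilon_I).
\]
So $\bar\xi=o(h)$ uniformly at the ends of the cycles, including $T$.

Next integrate \eqref{eq:t1} over $I$, and repeat the computation with $\Phi$ replaced by the identity matrix. This gives $\int_I\bar\xi=|I|\,\bar\xi(\sigma)+O(h\epsilon_I)$, so $\sum_I|\int_I\bar\xi|=o(h)$. Finally, let $\chi$ be bounded and measurable. Replacing it by its average on each cycle changes $\int\chi\cdot\bar\xi$ by at most $O(h)\sum_I\osc_I\chi=o(h)$. Hence $\int\chi\cdot\bar\xi=o(h)$.
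\end{proof}

\end{document}
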